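\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Exact Convergence for\\
Gradient-Free Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pang and Hu combined a two-point gradient estimate with surplus consensus to
minimize a sum of convex Lipschitz functions, under a set constraint, over a
directed network. We give a short, self-contained proof of their results:
almost sure convergence to a minimizer, convergence of the expected cost, and
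the convergence rates. All three follow from one Lyapunov inequality. A
reflection replaces the smoothing analysis, and a one-step contraction replaces
the estimates of accumulated errors. The step-sizes need not be monotone, and
the ratio of the two sampling radii is unrestricted. We also show that the
original condition on the surplus gain cannot be met as printed. The proof
therefore treats, besides that condition, an explicit non-empty interval of
gains.
\end{abstract}

\section{Introduction}

Estimation, resource allocation and coordination problems often ask a network
of agents to minimize a sum of privately known costs. With doubly stochastic
weights, it is enough to alternate local averaging with projected subgradient
steps \cite{NOP}. On a directed network such weights may be unavailable, and the
resulting imbalance has to be corrected, for instance by push-sum \cite{NO} or
by the surplus variables of Cai and Ishii \cite{CI}. Xi and Khan \cite{XK} added
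projected subgradient steps to the surplus method, and Xin \emph{et al.}
\cite{XXK} gave a second analysis of that algorithm.

When only function values can be measured, a random finite difference takes the
place of the subgradient \cite{FKM,NS,Shamir}. Duchi \emph{et al.} \cite{DJWW}
proposed a difference with two independent perturbations for non-smooth costs.
Pang and Hu \cite{PH} used it in the surplus method and stated exact convergence
theorems for the resulting algorithm. Their proof and its deterministic
counterparts \cite{XK,XXK} are the closest arguments known to us. Each expands
the consensus error over the whole past and then bounds several families of
double sums. The proof in \cite{PH} also imports the smoothing estimates of
\cite{DJWW}, whose bias term calls for a second expansion over the past.

This paper proves Theorems 1 and 2 and Corollary 1 of \cite{PH} by comparing
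consecutive iterates only. Beyond elementary convexity, the tools are the
Perron--Frobenius theorem and the almost sure convergence of non-negative
supermartingales. There are three contributions.
\begin{enumerate}
\item The finite difference is handled by a reflection and a comparison of two
secant slopes (Lemma~\ref{lem:oracle}). No smoothed function appears, and the
error does not grow with the distance to a minimizer. For spherical, Gaussian
and ball sampling, such an inequality can also be derived from the unbiasedness
identities in \cite{FKM}, \cite{NS} and \cite{WT}, respectively. The reflection
produces the symmetric difference used in \cite{Shamir}, here only as a device
in the proof.
\item The consensus error is controlled by a seminorm that contracts at each
step (Lemma~\ref{lem:consensus}). Adding its square to the squared distance from
a minimizer gives one inequality with a deterministic error term
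(Proposition~\ref{prop}), from which all the results follow.
\item In \cite{PH}, the surplus gain $\epsilon$ must lie below a threshold that
itself depends on $\epsilon$. We treat this hypothesis directly, but also show
that no $\epsilon$ satisfies it. A further short argument proves the contraction
for all $\epsilon$ below a positive threshold determined by the weights alone.
\end{enumerate}

Several ingredients are borrowed. The expansion of the squared distance of the
network average follows \cite{XK,XXK,PH}. The slow mode of the surplus iteration
was identified in the linear case in \cite{CI}. Replacing an auxiliary variable
by its Perron-weighted share inside a projection also occurs in the analysis of
projected push-pull \cite{ADGN}. Summing a norm along trajectories, and
weighting slow against fast variables, are standard Lyapunov constructions
\cite{Khalil}. The final limit argument is the usual one for stochastic
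quasi-Fej\'er sequences \cite{RS,CP}.

Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the
algorithm. Section~\ref{sec:analysis} contains the whole proof, and
Section~\ref{sec:concl} concludes. The Appendix explains two points about the
hypotheses and is not used in the proof. Since the algorithm is unchanged, we
refer to \cite{PH} for simulations.

\section{Problem Formulation}\label{sec:problem}

Agents $1,\dots,N$ communicate over a directed graph in order to solve
\[
\min_{x\in\X}\ f(x)=\sum_{i=1}^N f_i(x),
\]
where $\X\subseteq\mathbb{R}^n$ is closed and convex, and agent $i$ can only
evaluate $f_i$. The set $\X^\star$ of minimizers is non-empty, and $f^\star$ is
the optimal value.

\begin{Assumption}\label{as:graph}
The graph is strongly connected, and every agent is its own neighbor.
\end{Assumption}

\begin{Assumption}\label{as:f}
Each $f_i$ is convex and $\hat D$-Lipschitz on a convex set that contains $\X$
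and all points that the estimate \eqref{eq:g} below can query from a point
of $\X$.
\end{Assumption}

In \cite{PH} the subgradient bound is written for points of $\X$, but it is used
at the query points, through a lemma of \cite{DJWW} that assumes it there.
Assumption~\ref{as:f} makes this explicit. With a bound on $\X$ alone the
conclusions fail (Appendix~B).

Vectors in $\mathbb{R}^n$ are written as rows and carry the Euclidean norm.
Omitting the agent index stacks them, so that $x_k$ has rows
$x_k^1,\dots,x_k^N$, and $(x;y)$ denotes $x$ stacked on $y$. The norm of a stack
is the largest norm of its rows. Thus $\|Bz\|\le\|B\|_\infty\|z\|$, where
$\|B\|_\infty$ is the largest absolute row sum. The column of ones is $\one$.

\section{Algorithm}\label{sec:alg}

Let $A_r$ be row stochastic and $A_c$ column stochastic, each with a positive
$(i,j)$ entry exactly when $j$ can send to $i$. Fix a gain $\epsilon>0$ and
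positive sequences $\alpha_k,\beta_{1,k},\beta_{2,k}$, and put
$\beta_k=\beta_{1,k}+\beta_{2,k}$. Starting from $x_0^i\in\X$ and arbitrary
$y_0^i$ (Remark~\ref{rem:compare} covers infeasible starts), the algorithm of
\cite{PH} is
\begin{equation}\label{eq:alg}
\begin{aligned}
x^i_{k+1}&=\mathcal P_\X\big[(A_rx_k)^i+\epsilon y^i_k-\alpha_kg^i_k\big],\\
y_{k+1}&=(I-A_r)x_k+(A_c-\epsilon I)y_k,\\
\widehat x^i_k&=\textstyle\sum_{\ell=0}^k\alpha_\ell x^i_\ell\Big/
\sum_{\ell=0}^k\alpha_\ell .
\end{aligned}
\end{equation}
Here $\mathcal P_\X$ is the Euclidean projection, and the pseudo-gradient is
\begin{equation}\label{eq:g}
g^i_k=\frac{f_i(x^i_k+\beta_{1,k}\xi^i_{1,k}+\beta_{2,k}\xi^i_{2,k})
-f_i(x^i_k+\beta_{1,k}\xi^i_{1,k})}{\beta_{2,k}}\,\xi^i_{2,k}.
\end{equation}

\begin{Assumption}\label{as:xi}
Each pair $(\xi^i_{1,k},\xi^i_{2,k})$ is independent of the samples drawn before
step $k$, and has the law of a fixed pair of independent vectors
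$(\xi_1,\xi_2)$. The law of $\xi_2$ is invariant under orthogonal maps,
$\E\|\xi_1\|<\infty$, and $0<\E\|\xi_2\|^4<\infty$.
\end{Assumption}

This includes the three sampling schemes of \cite{PH}, which use standard normal
vectors or uniform vectors on centered balls.

To state the condition on $\epsilon$, put
\[
z_k=(x_k;y_k),\qquad \bar z_k=\frac1N\sum_{i=1}^N(x^i_k+y^i_k),\qquad
A=\begin{bmatrix}A_r&\epsilon I\\I-A_r&A_c-\epsilon I\end{bmatrix},\qquad
J=\frac1N\begin{bmatrix}\one\one^\top&\one\one^\top\\0&0\end{bmatrix},
\]
and let $A_0$ be $A$ with $\epsilon=0$. For a matrix $B$ whose powers converge
geometrically to a limit $B^\infty$, write
$K(B)=\sum_{\ell\ge0}\|B^\ell-B^\infty\|_\infty$.

The matrix $A_0$ is of this kind. Indeed, $A_r$ and $A_c$ are primitive. By the
Perron--Frobenius theorem, each has $1$ as a simple eigenvalue and all other
eigenvalues in the open unit disc, and there are positive columns $\pi,v$ with
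\[
\pi^\top A_r=\pi^\top,\qquad \one^\top\pi=1,\qquad A_cv=v,\qquad \one^\top v=N.
\]
The block triangular matrix $A_0$ thus has the double eigenvalue $1$, with
eigenvectors $(\one;0)$ and $(0;v)$, and its other eigenvalues have modulus at
most $|\lambda_3|<1$, where $\lambda_3$ is the largest of them in modulus. Since
$A_0$ preserves both $\pi^\top x$ and $\bar z$, the limit is
\begin{equation}\label{eq:limit}
A_0^\infty z=(\one\pi^\top x;\ vs),\qquad\text{where } s=\bar z-\pi^\top x .
\end{equation}

\begin{Assumption}\label{as:eps}
The gain satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] For some $\Gamma>0$ and $\gamma\in(0,1)$, the entries of $A^\ell-J$
are at most $\Gamma\gamma^\ell$ in modulus for all $\ell\ge1$, and
\[
0<\epsilon<\min\Big\{\bar\epsilon,\ \frac{1-\gamma}{2\sqrt3N\Gamma\gamma}\Big\},
\qquad\text{where }
\bar\epsilon=\Big(\frac{1-|\lambda_3|}{20+8N}\Big)^N\le\frac1{28}.
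\]
\item[(b)] $0<\epsilon\le\kappa/(18NK_0)$, where $\kappa=\min_i\pi_i$ and
$K_0=1+K(A_0)$.
\end{enumerate}
\end{Assumption}

Condition (a) is the hypothesis of \cite{PH}. Its constants $\Gamma,\gamma$
depend on $\epsilon$, and Appendix~A shows that it is never satisfied. We keep
it so that our proof of the original statements does not rest on that
observation. Condition (b) holds for all small $\epsilon$ on every network as
above, and gives the statements their intended content.

\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{as:graph}--\ref{as:eps} are in force throughout this section.
We write $\E_k$ for the expectation given the samples drawn before step $k$. The
letter $C$ denotes constants that depend only on $A_r$, $A_c$, $\epsilon$,
$\hat D$ and the laws of $\xi_1,\xi_2$. Within a single step we drop the index
$k$ and mark step $k+1$ by $+$.

\subsection{Auxiliary Lemmas}

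We first show that the pseudo-gradient obeys an approximate subgradient
inequality.

\begin{Lemma}\label{lem:oracle}
Let $c=\E\|\xi_2\|^2/n>0$. Then $\E_k\|g_k\|^2\le C$, and for all $i$ and
$w\in\X$,
\[
\E_k\langle g^i_k,x^i_k-w\rangle\ge c\,\big(f_i(x^i_k)-f_i(w)\big)-C\beta_k .
\]
\end{Lemma}

\begin{Proof}
The first claim follows from $\|g^i_k\|\le\hat D\|\xi^i_{2,k}\|^2$. For the
second, let $x=x^i_k$. We may assume $L=\|x-w\|>0$. Put $e=(x-w)/L$, split
$\xi_2=\tau e+\xi^\perp$ with $\xi^\perp\perp e$, and set
\[
h=\beta_1\xi_1+\beta_2\xi^\perp,\qquad b=\beta_2|\tau|,\qquad
\varphi(t)=f_i(x+h+te).
\]
Then $\langle g^i,x-w\rangle
=L\tau[\varphi(\beta_2\tau)-f_i(x+\beta_1\xi_1)]/\beta_2$.
The reflection $\tau\mapsto-\tau$ preserves the law of $(\xi_1,\xi_2)$, so
inside the expectation we may average this quantity over the two signs of
$\tau$. The average vanishes if $\tau=0$, and otherwise equals
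\[
L\tau^2\,\frac{\varphi(b)-\varphi(-b)}{2b}
\ \ge\ \tau^2\big[\varphi(-b)-\varphi(-b-L)\big]
\ \ge\ \tau^2\big[f_i(x)-f_i(w)-2\hat D\|h-be\|\big].
\]
The first inequality compares adjacent secant slopes of the convex function
$\varphi$. The second holds because $\varphi(-b)=f_i(x+h-be)$ and
$\varphi(-b-L)=f_i(w+h-be)$. Now take expectations, using $\E\tau^2=c$ and
$\|h-be\|\le\beta_1\|\xi_1\|+\beta_2\|\xi_2\|$.
\end{Proof}

Next we record the effect of the projection. At a given step, let
$a^i=(A_rx)^i\in\X$, and split any vector $u$ into the part that the projection
keeps and the part that it removes:
\[
d_i(u)=\mathcal P_\X[a^i+u]-a^i,\qquad p_i(u)=u-d_i(u).
\]
The projection is non-expansive and satisfies
\begin{equation}\label{eq:vi}
\langle p_i(u),\,\mathcal P_\X[a^i+u]-w\rangle\ge0\qquad(w\in\X).
\end{equation}
Taking $w=a^i$ gives $\langle p_i(u),d_i(u)\rangle\ge0$, and hence
\begin{equation}\label{eq:parts}
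\|d_i(u)\|,\ \|p_i(u)\|\le\|u\|,\qquad
\langle d_i(u),u\rangle,\ \langle p_i(u),u\rangle\ge0 .
\end{equation}
With $u^i=\epsilon y^i-\alpha g^i$, $d^i=d_i(u^i)$ and $p^i=p_i(u^i)$, the
update \eqref{eq:alg} reads
\begin{equation}\label{eq:step}
z_+=Az-(\alpha g+p;\,0)=A_0z+(d;\,-\epsilon y),\qquad
\bar z_+=\bar z-\frac1N\sum_i(\alpha g^i+p^i).
\end{equation}

The second lemma controls the consensus error
$\Delta_k=\|z_k-Jz_k\|=\max_i\max\{\|x^i_k-\bar z_k\|,\|y^i_k\|\}$ along every
sample path.

\begin{Lemma}\label{lem:consensus}
There are a seminorm $V$ and a number $\rho\in(0,1)$, depending only on $A_r$,
$A_c$ and $\epsilon$, such that $V_k=V(z_k)$ satisfies
\[
\Delta_k\le V_k,\qquad V_{k+1}\le\rho V_k+C\alpha_k\|g_k\| .
\]
\end{Lemma}

\begin{Proof}
If $K(B)<\infty$, put $|z|_B=\sum_{\ell\ge0}\|(B^\ell-B^\infty)z\|$ and
$r=z-B^\infty z$. The first term of the sum is $\|r\|$. Replacing $z$ by $r$
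leaves the sum unchanged, and replacing $z$ by $Bz$ deletes its first term.
Therefore, for all $z$ and $z'$,
\begin{equation}\label{eq:semi}
\|r\|\le|z|_B\le K(B)\|r\|,\qquad |Bz+z'|_B\le|z|_B-\|r\|+K(B)\|z'\| .
\end{equation}

\emph{Case (a).} Take $B=A$ and $V=|z|_A$, so that $\|r\|=\Delta$ and
$\Delta\le V\le K(A)\Delta$. Since $K(A)\le3+2N\Gamma\gamma/(1-\gamma)$, we have
$\epsilon K(A)\le3/28+1/\sqrt3<3/4$. Also
$\|\alpha g+p\|\le\epsilon\Delta+2\alpha\|g\|$ by \eqref{eq:parts}. Thus
\eqref{eq:step} and \eqref{eq:semi} give $V_+\le V-\Delta/4+C\alpha\|g\|$, and
$\rho=1-1/(4K(A))$ works.

\emph{Case (b).} Take $B=A_0$ and $V=|z|_{A_0}+(4K_0/\kappa)\|s\|$, with $s$ as
in \eqref{eq:limit}. Now $r=(x-\one\pi^\top x;\,y-vs)$ and $\kappa\le1/N$, so
$\Delta\le\|r\|+N\|s\|\le V$. Put $\eta=N\epsilon\le\kappa$ and
$\delta=\epsilon\|r\|+\alpha\|g\|$. Both $u^i$ and $\epsilon y^i$ lie within
$\delta$ of $\epsilon v_is$, so \eqref{eq:parts}--\eqref{eq:semi} give
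\begin{equation}\label{eq:fast}
|z_+|_{A_0}\le|z|_{A_0}-\|r\|+K_0(\eta\|s\|+\delta).
\end{equation}
It remains to see that $s$ contracts, however the projection splits $u^i$. By
\eqref{eq:step},
\[
s_+=s-\sum_iq_i(u^i)-\frac\alpha N\sum_ig^i,\qquad\text{where }
q_i=\pi_id_i+\frac1Np_i .
\]
The map $q_i(u)=u/N+(\pi_i-1/N)d_i(u)$ vanishes at $0$ and has Lipschitz
constant at most $1/N+|\pi_i-1/N|\le1$. By \eqref{eq:parts},
$\langle q_i(u),u\rangle\ge\kappa\|u\|^2$. Hence $q=\sum_iq_i(\epsilon v_is)$
satisfies $\|q\|\le\eta\|s\|$ and $\langle q,s\rangle\ge\kappa\eta\|s\|^2$, so
that
\[
\|s-q\|^2\le(1-2\kappa\eta+\eta^2)\|s\|^2\le(1-\kappa\eta/2)^2\|s\|^2 .
\]
As $\|s_+-(s-q)\|\le(N+1)\delta$, we obtain
\begin{equation}\label{eq:slow}
\|s_+\|\le(1-\kappa\eta/2)\|s\|+2N\delta .
\end{equation}
Add $4K_0/\kappa$ times \eqref{eq:slow} to \eqref{eq:fast} and use (b):
\[
V_+\le V-\|r\|-K_0\eta\|s\|+\frac{9NK_0}{\kappa}\,\delta
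\le V-\tfrac12\|r\|-K_0\eta\|s\|+C\alpha\|g\| .
\]
Since $V\le K_0\|r\|+(4K_0/\kappa)\|s\|$ and $K_0\eta\le1$, we can take
$\rho=1-\kappa\eta/4$.
\end{Proof}

The two lemmas combine into a single inequality.

\begin{Proposition}\label{prop}
There is a constant $\Lambda>0$ such that, for every $w\in\X^\star$ and every
agent $j$, the quantity $W_k=\frac N{2c}\|\bar z_k-w\|^2+\Lambda V_k^2$
satisfies
\begin{equation}\label{eq:main}
\E_kW_{k+1}\le W_k-\alpha_k\big(f(x^j_k)-f^\star\big)-V_k^2+b_k,
\qquad b_k=C\alpha_k(\alpha_k+\beta_k).
\end{equation}
\end{Proposition}

\begin{Proof}
Let $m=V+\alpha\|g\|$. By \eqref{eq:parts}, $\|d^i\|,\|p^i\|\le m$. Hence
$\|\bar z_+-\bar z\|\le2m$ and
$\|x^i_+-\bar z\|\le\|a^i-\bar z\|+\|d^i\|\le2m$. Using \eqref{eq:vi} and
$\|x^i-\bar z\|\le V$, we get
\[
\langle p^i,\bar z-w\rangle\ge\langle p^i,\bar z-x^i_+\rangle\ge-2m^2,\qquad
\alpha\langle g^i,\bar z-w\rangle\ge\alpha\langle g^i,x^i-w\rangle-m^2 .
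\]
Expanding the square with \eqref{eq:step} therefore gives
\[
\|\bar z_+-w\|^2\le\|\bar z-w\|^2
-\frac{2\alpha}N\sum_i\langle g^i,x^i-w\rangle+10m^2 .
\]
Apply Lemma~\ref{lem:oracle}, together with
$\sum_if_i(x^i)\ge f(x^j)-2N\hat DV$ and $2\alpha V\le\alpha^2+V^2$. For some
constant $C_1>0$,
\[
\frac N{2c}\E_k\|\bar z_+-w\|^2\le\frac N{2c}\|\bar z-w\|^2
-\alpha\big(f(x^j)-f^\star\big)+C_1V^2+C\alpha(\alpha+\beta).
\]
Since $(\rho V+t)^2\le\rho V^2+t^2/(1-\rho)$, Lemma~\ref{lem:consensus} gives
$\E_kV_+^2\le\rho V^2+C\alpha^2$. Add this inequality with the weight
$\Lambda=(C_1+1)/(1-\rho)$.
\end{Proof}

\subsection{Main Results}

The cost in \eqref{eq:main} is evaluated at the feasible point $x^j_k$, so both
subtracted terms are non-negative. Taking expectations and summing gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^t\E\Big[\alpha_k\big(f(x^j_k)-f^\star\big)+V_k^2\Big]
\le W_0+\sum_{k=0}^tb_k .
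\end{equation}
We also use the elementary fact that, when $\sum_k\alpha_k=\infty$, the
$\alpha_k$-weighted averages of a convergent sequence converge to its limit. We
begin with the convergence of the iterates.

\begin{Theorem}\label{thm:as}
Suppose that $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$ and
$\sum_k\alpha_k\beta_k<\infty$. Then, almost surely, there is a point
$x^\star\in\X^\star$ such that $x^i_k\to x^\star$, $\widehat x^i_k\to x^\star$
and $y^i_k\to0$ for every $i$.
\end{Theorem}

\begin{Proof}
Here $\sum_kb_k<\infty$. By \eqref{eq:sum}, almost surely $V_k\to0$ and
$\liminf_kf(x^1_k)=f^\star$. By \eqref{eq:main}, $W_k+\sum_{\ell\ge k}b_\ell$ is
a non-negative supermartingale, so it converges almost surely. Fix a countable
dense set $S\subseteq\X^\star$. Since $\|x^1_k-\bar z_k\|\le V_k$, almost surely
$\|x^1_k-w\|$ converges for all $w\in S$ at once.

Consider a sample path with these properties. The sequence $x^1_k\in\X$ is
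bounded and $\liminf_kf(x^1_k)=f^\star$, so it has a cluster point
$x^\star\in\X^\star$. For every $w\in S$,
\[
\limsup_k\|x^1_k-x^\star\|\le\lim_k\|x^1_k-w\|+\|w-x^\star\|=2\|w-x^\star\| .
\]
By density, $x^1_k\to x^\star$. The remaining claims follow from
$\Delta_k\le V_k\to0$ and from averaging.
\end{Proof}

The expected cost can be bounded without square-summability.

\begin{Theorem}\label{thm:value}
For every $i$ and $t$,
\begin{equation}\label{eq:rate}
0\le\E f(\widehat x^i_t)-f^\star\le
\frac{W_0+C\sum_{k=0}^t\alpha_k(\alpha_k+\beta_k)}{\sum_{k=0}^t\alpha_k}.
\end{equation}
In particular, if $\sum_k\alpha_k=\infty$, $\alpha_k\to\alpha_\infty$ and
$\beta_k\to0$, then
$\limsup_t\E f(\widehat x^i_t)-f^\star\le C\alpha_\infty$.
\end{Theorem}

\begin{Proof}
Divide \eqref{eq:sum} by $\sum_{k\le t}\alpha_k$ and use the convexity of $f$
and $\X$. For the last claim, the weighted averages of $\alpha_k+\beta_k$ tend
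to $\alpha_\infty$.
\end{Proof}

\begin{Corollary}\label{cor}
Let $\beta_k=O(k^{-1/2})$, $\alpha>0$ and $\alpha_t\le\alpha_{t-1}$.
\begin{enumerate}
\item If $\alpha_k=\alpha/\sqrt{k+2}$ for $k<t$, then
$\E f(\widehat x^i_t)-f^\star=O(\ln t/\sqrt t)$.
\item If $\alpha_k=\alpha/\sqrt{t+2}$ for $k<t$, then
$\E f(\widehat x^i_t)-f^\star=O(1/\sqrt t)$.
\end{enumerate}
\end{Corollary}

\begin{Proof}
The denominator in \eqref{eq:rate} is of order $\sqrt t$. The numerator is
$O(\ln t)$ in the first case and $O(1)$ in the second.
\end{Proof}

\begin{Remark}\label{rem:compare}
In \cite{PH} it is assumed that $\sum_k\beta_{2,k}/\beta_{1,k}<\infty$, which
gives $\beta_k=O(\beta_{1,k})$. The conditions placed there on $\beta_{1,k}$
therefore imply ours on $\beta_k$, and the three results above contain the
results of \cite{PH} with the same numbers. The coefficient of $\alpha_\infty$
is written there in terms of auxiliary positive constants. We do not reproduce
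that expression; our coefficient depends neither on the initial state nor on the
sampling radii.

The initial states may also lie outside $\X$, provided that they and their query
points lie in the set of Assumption~\ref{as:f}. All states are feasible from
$k=1$ on, so we start \eqref{eq:main} there. This only replaces $W_0$ in
\eqref{eq:rate} by $\E W_1+\alpha_0|f(x^i_0)-f^\star|$, which is bounded when
$\alpha_0$ is.
\end{Remark}

\section{Conclusions}\label{sec:concl}

The convergence results for the gradient-free surplus method follow from the
single inequality \eqref{eq:main}. Its proof needs a secant comparison for the
pseudo-gradient and a contraction for the consensus error, and it applies to a
non-empty interval of gains on every strongly connected network. We have not
optimized that interval or the dependence of the constants on the dimension. In
particular, we do not claim convergence for every $\epsilon<\bar\epsilon$.

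\section*{Appendix}

\subsection*{A. Condition (a) Cannot Be Satisfied}

Suppose that (a) holds, and consider the linear iteration
$(x_\ell;y_\ell)=A^\ell(0;\one)$ with $n=1$. Since $J(0;\one)=(\one;0)$, we have
$x_\ell\to\one$ and $\|y_\ell\|\le N\Gamma\gamma^\ell$ for $\ell\ge1$. Summing
the identity $\pi^\top x_{\ell+1}-\pi^\top x_\ell=\epsilon\pi^\top y_\ell$ gives
\[
1=\epsilon\sum_{\ell\ge0}\pi^\top y_\ell
\le\epsilon+\frac{\epsilon N\Gamma\gamma}{1-\gamma}
<\frac1{28}+\frac1{2\sqrt3}<1,
\]
a contradiction. The same computation excludes the condition
$\epsilon\le(1-\gamma)/(2N\Gamma\gamma)$, with $\epsilon<\bar\epsilon$, in
Lemma~4 of the arXiv versions of \cite{XK,XXK}. Our
Lemma~\ref{lem:consensus} holds for arbitrary vectors $g^i_k$, and bounded
subgradients satisfy the conclusions of Lemma~\ref{lem:oracle} with $c=1$ and
$\beta_k=0$. Under (b), our proof therefore covers that algorithm too.

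\subsection*{B. A Subgradient Bound on $\X$ Alone Is Not Enough}

Take $N=n=1$ and $y_0=0$, so that $y_k=0$ for all $k$ and $\epsilon$ plays no
role. Use Gaussian sampling, $\X=[0,1]$, and
\[
f(x)=x+\exp\big(\exp(\max\{-x,1\})\big).
\]
This function is convex, has derivative $1$ near $\X$, and is minimized over
$\X$ at $0$. For $k\ge3$ let $\alpha_k=1/(k\ln k)$, $\beta_{1,k}=(\ln k)^{-1/4}$
and $\beta_{2,k}=k^{-2}$, and use the values at $k=3$ for smaller $k$. These
sequences meet the conditions of both theorems of \cite{PH}.

The pseudo-gradient is $\xi_{2,k}^2$ times a secant slope of $f$, and all such
slopes are at most $1$. Hence $x_{k+1}\ge x_k-\alpha_k\xi_{2,k}^2$. For large
$k$, the independent events $\{\xi_{1,k}\le-\sqrt{\ln k},\ \xi_{2,k}\le-1\}$
have probability at least $k^{-2/3}$. On such an event both query points are at
most $-(\ln k)^{1/4}$, where $f'\le-1/\alpha_k$ for large $k$, and so
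$x_{k+1}=1$. Considering the steps $t/2\le k<t$, we obtain for large $t$
\[
\E[1-x_t]\le(1-t^{-2/3})^{\lfloor t/2\rfloor}+\sum_{t/2\le k<t}\alpha_k
\longrightarrow0 .
\]
Thus $\E\widehat x_t\to1$, and the conclusions of both theorems fail.

\end{document}
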